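\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Iso}{\mathrm{Iso}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
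\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\opnorm}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}

\begin{document}

\title[Voids in material design with the $L^p$ cost]{Voids in the material design methods with the $L^p$ cost under arbitrarily small perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper concerns the cutting-out property in minimum compliance design, that is, the ability of the optimal moduli to vanish on a subdomain. It has been argued that Isotropic Material Design loses this property when its cost is measured in $L^p$ with $p>1$, since a void must then be free of both stress and strain. We show that voids reappear, for suitable loads, after arbitrarily small changes of the model that do not depend on the position. For every $p\ge 6/5$ the cost $(\tr\bC)^p$ of isotropic Hooke tensors has a convex extension, finite only within a prescribed tolerance of isotropy, for which a three-dimensional problem with two loads has a unique optimal body, and this body is a tube inside a solid cylinder. For every $q\in(1,\infty)$ we also find a smooth norm, arbitrarily close to the Euclidean one, whose $q$-Laplace system for maps $\R^2\to\R^8$ has a non-zero solution vanishing on a half-plane. This gives voids for a single load and every $p>1$ in dimension ten, after a small change of the norm of the deviator. The unperturbed isotropic problems remain open.
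\end{abstract}

\maketitle

\section{Introduction}

\subsection{On the cutting-out property of the material design methods}

The designer of a graded elastic element has to decide how stiff the material should be at each point, and also where there should be no material at all. The Isotropic Material Design (IMD) method of Czarnecki \cite{Cz} addresses both tasks. It minimizes the compliance over the fields of the bulk and shear moduli $k,\mu\ge0$ under a bound on the integral of the trace of the Hooke tensor $\bC$; see \cite{Le} for several loads. The optimal moduli may vanish on a subdomain, which is then cut out of the design. On the other hand, the problem is well posed only in a space of measures \cite{BL}.

Bo{\l}botowski, Czarnecki and Lewi\'nski \cite{BCL} avoid measures by bounding an $L^p$-norm with $p>1$. It is the norm of $\tr\bC$ in their sp-IMD method and the norm of the vector of eigenvalues of $\bC$ in their vp-IMD method. Convex costs for scalar conductors were studied in \cite{BGL}. Both methods reduce to power-law elasticity with the exponent $q=2p/(p-1)$.

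The main drawback reported in \cite{BCL} is that voids disappear. The explanation, given heuristically and for generic loads in \cite[Section 8.3]{BCL}, is as follows. For $p=1$ the material is absent wherever the strain stays below a threshold. For $p>1$ there is no threshold, so a void must move rigidly, and this is hard to reconcile with a strained body around it. The reasoning makes no use of isotropy. It suggests that a cost growing like $|\bC|^p$ excludes voids by itself. The aim of the present paper is to show that it does not.

\subsection{On unique continuation in power-law media}

A void free of stress and strain, surrounded by stressed material, violates the unique continuation property of the power-law system. For the scalar $q$-Laplace equation this property holds in the plane, see \cite{Man} and the recent extension \cite{Me}. In higher dimensions it is a well-known open problem \cite{Al,Me}. Positive results for scalar functionals that perturb the Dirichlet integral are given in \cite{FSV}.

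The classical counterexamples are those of Pli\'s \cite{Pl} and Miller \cite{Mi} for linear equations and of Martio \cite{Mar} for equations of $n$-Laplace type. They rely on coefficients that are rough functions of the position. In a design problem the moduli cannot be chosen in this way. They are dictated by the local strain, through a law that is the same at all points.

\subsection{Two perturbations of the $L^p$ methods}

We prove two results.

\begin{enumerate}[label=\Roman*.]
\item \emph{Isotropy imposed up to a tolerance} (Theorem \ref{thm:A}). Let $d=3$, $p\ge6/5$ and $\delta>0$. We extend the sp-IMD cost $(\tr\bC)^p$ to a convex function that is nowhere smaller than $(\tr\bC)^p$ and is infinite unless $\bC$ is isotropic up to the relative error $\delta$. For two suitable surface loads on a solid cylinder the optimal Hooke tensor is then unique and smooth, and it vanishes exactly on a coaxial cylinder. The extension is not homogeneous and not invariant under all rotations.

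\item \emph{A perturbed norm} (Theorem \ref{thm:B}). For every $q\in(1,\infty)$, unique continuation fails for the functional $\int\|\nabla u\|^q$ on maps $u:\R^2\to\R^8$, where $\|\cdot\|$ is a suitable smooth norm, as close to the Euclidean norm as we wish in any fixed $C^n$. As a consequence, the single-load stress-based problems of both vp-IMD and sp-IMD produce voids in dimension $d=10$, for every $p>1$, after a small change of the norm of the deviator (Corollary \ref{cor:B}).
\end{enumerate}

Thus no argument that is stable under such perturbations can exclude voids for all loads. The loads used here are special, and we do not settle the question for the unperturbed methods.

Both proofs borrow three known ideas. The energy is handed from one wave to the next, of higher frequency, as in \cite{Pl,Mi}; Rosay \cite{Ro} does this between the components of a planar map. The waves are periodic in one direction and exponential in the other, like those of Wolff \cite{Wo}. Finally, the fields are chosen first and the constitutive law is fitted to them afterwards, as in the constructions of singular minimizers \cite{SY,MS}.

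The difficulty is that a single convex law must serve infinitely many frequencies. In I the size and the orientation of the strains reveal the position on the cylinder, so that each point selects its own material. In II the frequencies are the powers of a cubic algebraic unit, so that the directions of $\nabla u$ stay on a compact embedded manifold.

\subsection{Conventions and notation}

We write $E^2_s$ for the symmetric $d\times d$ tensors, $\eps(\bv)$ for the symmetric gradient, $\Tr\xi=\tr\xi/\sqrt d$, and $\dev\xi$ for the deviator. The symbol $\odot$ is the symmetrized tensor product. The dot product is extended to complex arguments bilinearly, except in Section \ref{sec:B}, and $|\xi|^2=\xi\cdot\bar\xi$.

Hooke tensors are symmetric operators on $E_s^2$, with the product $\bA:\bB=\tr(\bA\bB)$ and the associated norm. The positive semi-definite ones form the cone $\mathscr H_+$. For $d=3$,
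\[
\Iso=\{3k\Pi_1+2\mu\Pi_2 \ | \ k,\mu\ge0\},
\]
where $\Pi_2=\dev$ and $\Pi_1=\mathbf{Id}-\Pi_2$. The trace of such a tensor is $3k+10\mu$. For $p\in(1,\infty)$ we put
\begin{equation}\label{eq:exp}
p'=\frac p{p-1},\qquad q=2p',\qquad a=q-1,\qquad\text{so that}\qquad \frac{q-2}{q}=\frac1p .
\end{equation}

\section{Two auxiliary results}

\subsection{A symmetric operator with prescribed values}

\begin{lemma}\label{lem:alg}
Let $S$ be a Euclidean space and $A,r\in S\otimes\CC$. Assume that $\re A$ and $\im A$ are linearly independent and that $\bar A\cdot r$ is real. Form the two-column matrices $\mathsf A=(\re A,\im A)$ and $\mathsf R=(\re r,\im r)$, and let $\mathsf A^+=(\mathsf A^\top\mathsf A)^{-1}\mathsf A^\top$. Then
\[
\bD(A,r):=\mathsf R\mathsf A^++(\mathsf R\mathsf A^+)^\top-(\mathsf A^+)^\top\mathsf A^\top\mathsf R\,\mathsf A^+
\]
is a real symmetric operator, and $\bD(A,r)A=r$.
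\end{lemma}

\begin{proof}
The condition on $\bar A\cdot r$ says that $\mathsf A^\top\mathsf R$ is symmetric. Both claims follow from this and from $\mathsf A^+\mathsf A=\mathrm{Id}$.
\end{proof}

The formula is smooth in $A$, linear in $r$, and equivariant under orthogonal maps of $S$. The operator vanishes on the vectors orthogonal to the columns of $\mathsf A$ and $\mathsf R$.

\subsection{A homogeneous potential with prescribed gradient}

\begin{lemma}\label{lem:ext}
Let $\mathcal N$ be a compact manifold without boundary and $h>0$. Suppose that $P_n\to P$ and $Y_n\to0$ in $C^\infty(\mathcal N;\R^N)$, that $P$ has no zeros, that $P/|P|$ is an embedding, and that
\begin{equation}\label{eq:H}
d(Y_n\cdot P_n)=h\,Y_n\cdot dP_n .
\end{equation}
Then for large $n$ there are positively $h$-homogeneous functions $W_n\in C^\infty(\R^N\setminus\{0\})$ such that $DW_n(P_n)=Y_n$ on $\mathcal N$ and $W_n\to0$ in $C^\infty$ on the unit sphere.
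\end{lemma}

\begin{proof}
For large $n$ the map $P_n/|P_n|$ is an embedding, so $\Gamma_n=\{tP_n(z)\,|\,t>0,\ z\in\mathcal N\}$ is a submanifold. At $X=tP_n(z)$ put $Y(X)=t^{h-1}Y_n(z)$ and $w(X)=Y(X)\cdot X/h$. By \eqref{eq:H} we have $dw=Y\cdot dX$ on $\Gamma_n$.

The nearest point projection $\pi_n$ onto $\Gamma_n$ is smooth and $1$-homogeneous in a conical neighbourhood of the limit cone. This neighbourhood, and the bounds on the derivatives of $\pi_n$ on the unit sphere, can be taken independent of $n$. Let $\omega$ be a $0$-homogeneous cut-off function supported there and equal to one near the limit cone. Then
\[
W_n(X)=\omega(X)\big[w(\pi_nX)+Y(\pi_nX)\cdot(X-\pi_nX)\big]
\]
has the gradient $Y$ on $\Gamma_n$ and tends to zero as required.
\end{proof}

\section{The problem of compliance minimization with nearly isotropic materials}

\subsection{Formulation and the main result}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain, loaded in two load cases by self-equilibrated tractions $\mathbf t_1,\mathbf t_2$. Put $f_i(\bv)=\int_{\partial\Omega}\mathbf t_i\cdot\bv$. The total compliance of a body $\bC\in L^p(\Omega;\mathscr H_+)$ is
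\[
\mathcal C(\bC)=\sum_{i=1}^2\ \sup_{\bv\in W^{1,q}(\Omega;\R^3)}\Big\{2f_i(\bv)-\int_\Omega\bC\eps(\bv)\cdot\eps(\bv)\,dx\Big\}.
\]
Given a unit cost $c:\mathscr H_+\to[0,\infty]$, we consider the problem
\begin{equation}\label{eq:P}
\min\Big\{\mathcal C(\bC)\ \Big|\ \int_\Omega c(\bC)\,dx\le\Lambda^p\Big\}.
\end{equation}
The sp-IMD method corresponds to $c=(\tr\bC)^p$ on $\Iso$ and $c=+\infty$ elsewhere. We relax isotropy to the closed convex cone
\[
\mathscr K_\delta=\{\bC\in\mathscr H_+\ |\ \operatorname{dist}(\bC,\Iso)\le\delta\tr\bC\},
\]
and we admit convex lower semi-continuous costs such that
\begin{equation}\label{eq:c}
c=(\tr\bC)^p\ \text{ on }\Iso,\qquad c\ge(\tr\bC)^p\ \text{ on }\mathscr K_\delta,\qquad c=+\infty\ \text{ off }\mathscr K_\delta .
\end{equation}

This is a small change of the method. Each $\bC\in\mathscr K_\delta$ lies below an isotropic tensor of trace at most $(1+9\delta)\tr\bC$: add $\delta(\tr\bC)\mathbf{Id}$ to the nearest element of $\Iso$. Hence, for all loads, the minimal compliance differs from that of sp-IMD by a factor of at most $1+9\delta$. No strain threshold is introduced either, because $c(t\,\mathbf{Id})=o(t)$ as $t\to0$.

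Below, $(\rho,\theta,x_3)$ are the cylindrical coordinates.

\begin{theorem}\label{thm:A}
Let $p\in[6/5,\infty)$ and $\delta>0$. There exist a convex lower semi-continuous cost $c$ satisfying \eqref{eq:c}, numbers $R>1$ and $\Lambda>0$, and two self-equilibrated tractions on the boundary of
\[
\Omega=\{\rho<R,\ |x_3|<1\},
\]
smooth on each of its faces, such that the problem \eqref{eq:P} has a unique solution $\hat\bC$. This solution is of class $C^\infty(\overline\Omega)$, satisfies $c(\hat\bC)=(\tr\hat\bC)^p$, and
\[
\hat\bC(x)=0\quad\Longleftrightarrow\quad\rho\le1 .
\]
For $1<p<6/5$ the same holds with $\Iso$ replaced throughout by its edge $\{k=0\}$.
\end{theorem}

\subsection{A sufficient condition of optimality}

\begin{proposition}\label{prop:opt}
Let $\mathscr A$ be a closed set with $\Iso\subset\mathscr A\subset\mathscr K_\delta$. Let $c$ be the largest convex lower semi-continuous function that does not exceed $(\tr\bC)^p$ on $\mathscr A$. Then $c$ satisfies \eqref{eq:c}, and $c=(\tr\bC)^p$ on $\mathscr A$.

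Moreover, let $\hat\bC:\overline\Omega\to\mathscr A$ and $\hat\bv_1,\hat\bv_2$ be smooth, with $\dive(\hat\bC\eps(\hat\bv_i))=0$. Put
\[
\bM=\eps(\hat\bv_1)\otimes\eps(\hat\bv_1)+\eps(\hat\bv_2)\otimes\eps(\hat\bv_2).
\]
Suppose that, for some $\ell>0$ and every $x$, the tensor $\hat\bC(x)$ is the only maximizer of
\begin{equation}\label{eq:max}
\mathscr A\ni\bC\ \mapsto\ \bC:\bM(x)-\ell(\tr\bC)^p .
\end{equation}
Then $\hat\bC$ is the unique solution of \eqref{eq:P} for $\mathbf t_i=(\hat\bC\eps(\hat\bv_i))\mathbf n$ and $\Lambda=\|\tr\hat\bC\|_p$, where $\mathbf n$ is the outer normal.
\end{proposition}

\begin{proof}
The function equal to $(\tr\bC)^p$ on $\mathscr K_\delta$ and to $+\infty$ elsewhere is convex and lower semi-continuous. It is therefore a minorant of $c$, which proves the first part.

Let $G(\bM)$ be the maximum in \eqref{eq:max}. It is the Fenchel conjugate of $\ell c$. Locally in $\bM$, it is a maximum of affine functions over a compact subset of $\mathscr A$. As the maximizer is unique, $G$ is differentiable at $\bM(x)$ with the gradient $\hat\bC(x)$. Thus $\hat\bC(x)$ is also the only maximizer of $\bC:\bM(x)-\ell c(\bC)$.

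The fields $\hat\bv_i$ attain the suprema defining $\mathcal C(\hat\bC)$. Using them as test functions for an admissible $\bC$, we get
\[
\mathcal C(\bC)-\mathcal C(\hat\bC)\ge\int_\Omega(\hat\bC-\bC):\bM\,dx\ge\ell\int_\Omega\big(c(\hat\bC)-c(\bC)\big)dx\ge0 .
\]
The second inequality is strict unless $\bC=\hat\bC$ a.e.
\end{proof}

\section{Construction of the optimal tube}

We combine the two displacements into one complex field $\bv=\hat\bv_1+i\hat\bv_2$, independent of $x_3$. Then $\bM=\re\big(\eps(\bv)\otimes\overline{\eps(\bv)}\big)$, and the strains lie in the complexification of
\[
S=\{\xi\in E_s^2\ |\ \xi_{33}=0\}=S_0\oplus S_1 .
\]
Here $S_0$ consists of the in-plane tensors and $S_1=\be_3\odot\R^2$ of the antiplane ones. The two subspaces are orthogonal. We write $\bI_2=\be_1\otimes\be_1+\be_2\otimes\be_2$.

Let $R_\theta$ be the rotation about the $x_3$-axis and $Q$ the reflection $\be_2\mapsto-\be_2$, both acting on vectors and on tensors. For an operator $\bB$ on $S$ put $\bB^\theta=R_\theta\bB R_{-\theta}$. Note that $R_\pi=(-1)^l$ on $S_l$.

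A complex vector or tensor $\xi$ is called \emph{$Q$-real} if $\bar\xi=Q\xi$. Then $\bar\xi$ is $Q$-real too, and $\re\xi\perp\im\xi$. The dot product of two $Q$-real objects is real.

\subsection{The reference material and its two waves}

Let $\bB_0$ be the operator on $S$ defined by $\bB_0\xi\cdot\xi=|\dev\xi|^2$. It is the identity on $S_1$, while $\bB_0^{-1}\xi=\xi+(\tr\xi)\bI_2$ on $S_0$. For $\gamma>0$ put
\[
\zeta=\be_1+i\gamma\be_2,\qquad \nu=\gamma\be_1+ia\be_2 .
\]
We look for waves with the strain $\ee^{x_1+i\gamma x_2}\,b\odot\zeta$ and a stress proportional to $\ee^{ax_1+i\gamma x_2}$, as the power law requires. Such a stress is in equilibrium if its amplitude is $\nu\otimes\nu$ or $\be_3\odot\nu$.

\begin{lemma}\label{lem:waves}
For every small $\eta>0$ there is a positive definite operator $\bB$ on $S$ that preserves $S_0$ and $S_1$ and commutes with $Q$, and there are numbers $\gamma_l,n_l>0$ and $Q$-real vectors $b_l$, $l=0,1$, with the following properties. Let $\zeta_l,\nu_l$ correspond to $\gamma_l$, and put
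\[
E_l=b_l\odot\zeta_l,\qquad\Sigma_0=n_0\,\nu_0\otimes\nu_0,\qquad\Sigma_1=n_1\,\be_3\odot\nu_1 .
\]
\begin{enumerate}[label=(\roman*)]
\item $E_l\in S_l\otimes\CC$, $\bB E_l=\Sigma_l$, and $\re E_l,\im E_l$ are linearly independent.
\item The function $\phi_l(\vartheta)=\bB^\vartheta E_l\cdot\bar E_l$ on $\R/\pi\Z$ attains its maximum only at $0$, with $\phi_l(0)=1$ and $\phi_l''(0)<0$.
\item As $\eta\to0$, we have $\bB\to\bB_0$ and $|\dev E_l|\to1$.
\item If $p\ge6/5$, then $5|\Tr E_l|^2<|\dev E_l|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $n_l=1$ at first, and define $E_l=\bB^{-1}\Sigma_l$. Let $\zeta^\perp=\gamma\be_1+i\be_2$, so that $\zeta\cdot\zeta^\perp=0$. The tensors $E_l$ have the form $b_l\odot\zeta$ exactly when
\begin{equation}\label{eq:comp}
E_0\zeta^\perp\cdot\zeta^\perp=0,\qquad\text{respectively}\qquad E_1\be_3\cdot\zeta^\perp=0 .
\end{equation}
If $\bB$ commutes with $Q$, these are real equations for $\gamma$, and $b_l$ is $Q$-real.

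Consider first $\bB=\bB_0$, and put $t=\gamma^2$. The second equation reads $t=a$. In the first one $E_0=\nu\otimes\nu+(t-a^2)\bI_2$, and the equation becomes
\[
g(t):=(t-a)^2+(t-a^2)(t-1)=2t^2-(a+1)^2t+2a^2=0 .
\]
Since $g(1)>0>g(a)$ and $g(a^2)>0$, there are simple roots $1<t_-<a<t_+<a^2$, with $t_-t_+=a^2$. We choose $\gamma_0^2=t_+$. For both waves $\re E_l$ and $\im E_l$ are non-zero and orthogonal.

We have $\Tr E_1=0$, and
\[
|\Tr E_0|^2=3(a^2-t_+)^2,\qquad|\dev E_0|^2=(a^2+t_+)^2+(a^2-t_+)^2 .
\]
Thus (iv) amounts to $14\kappa^2<1$, where
\[
\kappa=\frac{a^2-t_+}{a^2+t_+}=\frac{t_--1}{t_-+1}.
\]
If $p\ge6/5$, then $a\le11$, and we claim that $t_-<19/11$. This is clear for $a\le19/11$. Otherwise, $121\,g(19/11)=33a^2-418a+513$ is convex in $a$ and negative both at $a=19/11$ and at $a=11$. The claim follows. Hence $\kappa<4/15$ and $14\kappa^2<224/225$.

Let $\bM_l=\re(E_l\otimes\bar E_l)$ be formed from the two waves just found. On $S_1\cong\R^2$ the operator $\bM_1$ is proportional to $\operatorname{diag}(1,a)$. Further, $\bM_0\bI_2=(\tr E_0)\re E_0$ is an in-plane tensor with two distinct eigenvalues. In both cases $\vartheta\mapsto\bM_l^\vartheta$ is therefore an embedding of $\R/\pi\Z$. Consequently,
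\begin{equation}\label{eq:orbit}
\bM_l^\vartheta:\bM_l=|\bM_l|^2-\tfrac12|\bM_l^\vartheta-\bM_l|^2
\end{equation}
has a unique and non-degenerate maximum at $0$.

Now put $\bB=\bB_0+\eta(\bM_0+\bM_1)$. By the implicit function theorem the simple roots of \eqref{eq:comp} persist for small $\eta$, and the waves depend continuously on $\eta$. Since $\bB_0^\vartheta=\bB_0$, we have
\[
\phi_l(\vartheta)=\mathrm{const}+\eta\,\bM_l^\vartheta:\re(E_l\otimes\bar E_l).
\]
The coefficient of $\eta$ is even in $\vartheta$, by the symmetry $Q$, and tends to \eqref{eq:orbit} in $C^2$. So its only maximum is at $0$, and it is non-degenerate. It remains to multiply the waves by constants $n_l>0$ chosen so that $\phi_l(0)=1$.
\end{proof}

\subsection{The displacement and stress fields}

For $\rho>1$ put $s=1/(\rho-1)$, so that the boundary of the future void corresponds to $s=\infty$. We work with large $s$ only. The symbol $\OO(s^{-\alpha})$ denotes a function that is $O(s^{-\alpha})$ \emph{together with each of its derivatives} in $s$ and $\theta$. The constants may depend on $p$ and $\eta$, but not on the index $j$ below.

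Let $\chi_*(t)=\exp(-1/(1-t^2))$ for $|t|<1$ and $\chi_*=0$ elsewhere. Put $\chi=\chi_*\big(\sum_{j\in\Z}\chi_*(\cdot-j)^2\big)^{-1/2}$. For $|t|<1$ we have
\begin{equation}\label{eq:chi}
|\chi^{(n)}(t)|\le C_n(1-|t|)^{-2n}\chi(t),\qquad\chi(t)\le C\exp\Big(-\frac1{2(1-|t|)}\Big).
\end{equation}
The functions $\chi_j(s)=\chi(\sqrt s-j)$ satisfy $\sum_j\chi_j^2=1$. At most two of them, with consecutive indices, are non-zero at any $s$.

Let $l=l(j)\in\{0,1\}$ be the parity of $j$. Choose an integer $m_j$ of the same parity with $|m_j-\gamma_lj^4|\le1$. With $\nabla^\perp=(\partial_2,-\partial_1,0)$, define
\begin{align*}
\bv_j&=s^{-2}\ee^{-s}\chi_j\,\ee^{im_j\theta}R_\theta b_l,\\
\sig_j&=\begin{cases}
-n_0\,\nabla^\perp\otimes\nabla^\perp\big(s^{-4}\ee^{-as}\chi_j\,\ee^{im_j\theta}\big)&\text{for even }j,\\
-in_1\,\be_3\odot\nabla^\perp\big(s^{-2}\ee^{-as}\chi_j\,\ee^{im_j\theta}\big)&\text{for odd }j.
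\end{cases}
\end{align*}
Put $\bv=\sum_j\bv_j$ and $\sig=\sum_j\sig_j$. By construction, $\dive\sig=0$.

By rotational equivariance,
\begin{equation}\label{eq:AT}
\eps(\bv_j)=\ee^{-s}\ee^{im_j\theta}R_\theta A_j(s),\qquad\sig_j=\ee^{-as}\ee^{im_j\theta}R_\theta T_j(s),
\end{equation}
where $A_j,T_j\in S_l\otimes\CC$. These amplitudes are $Q$-real, because $\bv_j$ and $\sig_j$ are invariant under the reflection $Q$ followed by conjugation.

On the support of $\chi_j$ we have
\[
\partial_\rho=-s^2\partial_s,\qquad m_j/\rho=\gamma_ls^2\big(1+\OO(s^{-1/2})\big),\qquad\partial_s\chi_j=\frac{\chi'(\sqrt s-j)}{2\sqrt s}.
\]
To the leading order, $\nabla$ acts on $\bv_j$ as $s^2R_\theta\zeta_l$, and $\nabla^\perp$ acts on the stress functions as $is^2R_\theta\nu_l$. All other terms come from the error in $m_j/\rho$ or from differentiating $\chi_j$, a power of $s$, or the polar frame. Each carries an additional factor $\OO(s^{-1/2})$. Hence
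\begin{equation}\label{eq:err}
A_j-\chi_jE_l\quad\text{and}\quad T_j-\chi_j\Sigma_l\quad\text{have the form}\quad\sum_{n=0}^2\chi^{(n)}(\sqrt s-j)\,\OO(s^{-1/2}).
\end{equation}

\subsection{The constitutive law}

\begin{lemma}\label{lem:law}
For large $s$ there is a smooth field $\bA(s,\theta)=\bB^\theta+\OO(s^{-1/4})$ of real symmetric operators on $S$, $\pi$-periodic in $\theta$, such that
\[
\sig=\bK\eps(\bv),\qquad\text{where}\qquad\bK=\ee^{-(q-2)s}\bA .
\]
\end{lemma}

\begin{proof}
The residual $r_j=T_j-\bB A_j$ is $Q$-real and, by Lemma \ref{lem:waves}(i), has the form \eqref{eq:err}. We remove it in two steps. Fix a smooth function $\omega$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put
\[
\omega_j(s)=\omega\big(j^{1/8}(1-|\sqrt s-j|)\big).
\]
For large $j$ these functions are smooth, with uniformly bounded derivatives of each order.

On the support of $\omega_j$, \eqref{eq:chi} gives $|\chi^{(n)}|\le C_nj^{n/4}\chi$, and $j\sim\sqrt s$. Therefore
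\[
A_j/\chi_j=E_l+\OO(s^{-1/4}),\qquad r_j/\chi_j=\OO(s^{-1/4}).
\]
The bounds on the derivatives hold because each $\partial_s$ falling on $\chi^{(n)}/\chi$ contributes a factor $O(j^{1/4}/\sqrt s)$. By Lemma \ref{lem:alg}, the operator
\[
\bD'(s)=\sum_j\omega_j\,\bD(A_j/\chi_j,\,r_j/\chi_j)
\]
is $\OO(s^{-1/4})$. Its $j$-th term acts within $S_l$ and vanishes on the other subspace. Hence $\bD'A_j=\omega_jr_j$.

It remains to correct the residual $r$ by acting on the total strain $A$, where
\[
r=\sum_j(1-\omega_j)\ee^{im_j\theta}r_j,\qquad A=\sum_j\ee^{im_j\theta}A_j .
\]
Where $\omega_j\ne1$, \eqref{eq:chi} shows that $\chi$ and its derivatives decay faster than any power of $j$. A derivative in $\theta$ costs only a factor $O(j^4)$. Thus $r=\OO(s^{-N})$ for every $N$.

Since $S_0\perp S_1$, the number $\bar A\cdot r=\sum_j(1-\omega_j)\bar A_j\cdot r_j$ is real. For the same reason, the Gram matrix of $\re A,\im A$ is the sum of the Gram matrices of the individual waves. One of them has $\chi_j^2\ge1/2$, so the sum is uniformly positive definite. Consequently $\bD''=\bD(A,r)$ is defined, and $\bD''=\OO(s^{-N})$ for every $N$.

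The field $\bA=R_\theta(\bB+\bD'+\bD'')R_{-\theta}$ now satisfies $\sig=\bK\eps(\bv)$. Finally, $\bB$ and $\bD'$ commute with $R_\pi$. By the parity of $m_j$, replacing $\theta$ by $\theta+\pi$ replaces $(A,r)$ by $(R_\pi A,R_\pi r)$. Hence $\bA$ is $\pi$-periodic.
\end{proof}

\subsection{The prices}

We now price the materials $\bK(s,\theta)$ so that each of them is the best choice exactly where it is used.

\begin{lemma}\label{lem:price}
There is a function $\Psi(s)=\frac1p\ee^{-qs}\big(1+\OO(s^{-1/4})\big)$ with the following property. If $s_0$ is large and $s\ge s_0$, then
\[
[s_0,\infty)\times\R/\pi\Z\ni(s',\theta')\ \mapsto\ \bK(s',\theta'):\bM(s,\theta)-\Psi(s')
\]
attains its maximum only at $(s,\theta)$. This maximum equals $\ee^{-qs}\big(1/p'+O(s^{-1/4})\big)$.
\end{lemma}

\begin{proof}
\emph{Stationarity.} Write $\eps=\eps(\bv)$. For $\partial=\partial_s$ or $\partial_\theta$ we have
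\begin{equation}\label{eq:stat}
\bM:\partial\bK=\partial(\bar\sig\cdot\eps)-2\re(\bar\sig\cdot\partial\eps).
\end{equation}
Products of different waves vanish, since $S_0\perp S_1$. So by \eqref{eq:AT} both terms on the right depend on $s$ only.

Let $J=\partial_\theta R_\theta|_{\theta=0}$. It is real and anticommutes with $Q$, so $iJA_j$ is $Q$-real. Hence
\[
\bar\sig\cdot\partial_\theta\eps=\ee^{-qs}\sum_j\bar T_j\cdot(im_j+J)A_j
\]
is purely imaginary, and \eqref{eq:stat} gives $\bM:\partial_\theta\bK=0$.

Next, by \eqref{eq:err},
\begin{equation}\label{eq:phi}
\ee^{2s}\,\bB^{\theta+\vartheta}:\bM(s,\theta)=\sum_j\bB^\vartheta A_j\cdot\bar A_j=\sum_j\chi_j(s)^2\phi_{l(j)}(\vartheta)+\OO(s^{-1/2}),
\end{equation}
where the derivatives in $\vartheta$ obey the same bound. Evaluating at $\theta=\vartheta=0$ and using Lemma \ref{lem:law}, we find
\[
\bM:\partial_s\bK=-(q-2)\,\ee^{-qs}\big(1+\OO(s^{-1/4})\big).
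\]
Define $\Psi(s)=-\int_s^\infty\bM:\partial_s\bK$. By \eqref{eq:exp} it has the stated form, and $\Psi'=\bM:\partial_s\bK$. Thus $(s,\theta)$ is an exact critical point of the function in the lemma.

\emph{Maximality.} Fix $(s,\theta)$, put $s'=s+u$ and $\theta'=\theta+\vartheta$, and multiply the function by $\ee^{qs}$. By \eqref{eq:phi} it becomes
\[
F(u,\vartheta)=\ee^{-(q-2)u}\big(\phi(\vartheta)+o(1)\big)-\tfrac1p\ee^{-qu}\big(1+o(1)\big),\qquad u\ge s_0-s .
\]
Here $\phi$ is a convex combination of $\phi_0$ and $\phi_1$. The terms $o(1)$ are $O((s+u)^{-1/4}+s^{-1/2})$ in $C^2$ with respect to $(u,\vartheta)$, so they are uniformly small when $s_0$ is large. The point $(s,\theta)$ is frozen in this step, so the fast oscillation of $\bM$ in $\theta$ plays no role.

Let $F_\phi$ be the function without the terms $o(1)$. By Lemma \ref{lem:waves}(ii), its only maximum is $F_\phi(0,0)=1/p'$, and its Hessian there is $\operatorname{diag}(-2(q-2),\phi''(0))$. The functions $\phi$ form a compact family. Hence the following holds for all large $s_0$, with $U$ and the disc independent of $s$, $\theta$ and $s_0$.
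\begin{itemize}
\item $F<1/(2p')$ for $|u|\ge U$.
\item $F$ is strictly concave on the part of a small disc around the origin that lies in $\{u\ge s_0-s\}$.
\item $F<F(0,0)$ at the remaining points with $|u|\le U$.
\end{itemize}
As the origin is a critical point of $F$, it is the only maximizer.
\end{proof}

\subsection{Proof of Theorem \ref{thm:A}}

The operators $\bK$ act on $S$ only. We use the remaining freedom to extend them to Hooke tensors whose trace accounts exactly for the price $\Psi$. For $z\in\R$ define $L_z:E^2_s\to S$ by
\[
L_z\xi=\xi-\xi_{33}(\be_3\otimes\be_3+z\bI_2).
\]
It is the identity on $S$, and
\[
L_1^*\bB_0L_1=\Pi_2,\qquad\tr(L_z^*\bA L_z)=\tr\bA+z^2\bA\bI_2\cdot\bI_2 .
\]
Note that $\tr\bB_0=13/3$ and $\bB_0\bI_2\cdot\bI_2=2/3$.

We fix a small $\delta_1>0$ depending on $\delta$, then a small $\eta$, and finally a large $s_0$. For $s\ge s_0$ define $\hat\bC=L_z^*\bK L_z$, where $z=z(s,\theta)>0$ is determined by
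\begin{equation}\label{eq:trace}
\tr\hat\bC=(5-\delta_1)(p\Psi)^{1/p}.
\end{equation}
Since $(p\Psi)^{1/p}=\ee^{-(q-2)s}(1+\OO(s^{-1/4}))$, the number $z^2$ is uniformly close to $1-3\delta_1/2$, and $z$ has bounded derivatives. Thus $\hat\bC$ is positive semi-definite and $\pi$-periodic in $\theta$, and $\ee^{(q-2)s}\hat\bC=\Pi_2+O(\delta_1)$. In particular, $0\ne\hat\bC\in\mathscr K_\delta$.

Put $R=1+1/s_0$, and extend $\bv$ and $\hat\bC$ by zero to $\rho\le1$. Their derivatives of any order are bounded by a power of $s$ times a decaying exponential of $s$, so both fields are smooth on $\overline\Omega$. The stress $\hat\bC\eps(\bv)$ differs from $\sig$ only in its $33$-component, which does not depend on $x_3$. It is therefore divergence-free in $\Omega$.

Let $\mathscr A=\Iso\cup\hat\bC(\overline\Omega)$, which is a closed set, and let $\ell=\frac1p(5-\delta_1)^{-p}$. We check the maximum condition \eqref{eq:max}. For $\rho\le1$ we have $\bM=0$, and the only maximizer is $0$.

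Let $\rho>1$. By \eqref{eq:trace}, $\ell(\tr\hat\bC)^p=\Psi$. Moreover $\hat\bC(x'):\bM(x)=\bK(x'):\bM(x)$, because the strains lie in $S\otimes\CC$. So Lemma \ref{lem:price} shows that $\hat\bC(x)$ is strictly better than every other non-zero tensor in $\hat\bC(\overline\Omega)$.

It remains to compare it with $\bC=3k\Pi_1+2\mu\Pi_2$. Put $X=\sum_j|\Tr A_j|^2$ and $Y=\sum_j|\dev A_j|^2$. Then
\[
\bC:\bM=\ee^{-2s}(3kX+2\mu Y)\le\ee^{-2s}\max\{X,Y/5\}\tr\bC .
\]
By \eqref{eq:err} and Lemma \ref{lem:waves}(iii),(iv), we can choose $\eta$ and $s_0$ so that
\[
(5-\delta_1)\max\{X,Y/5\}\le1-\delta_1/10 .
\]
Maximizing over $\tr\bC\ge0$, we obtain
\[
\bC:\bM-\ell(\tr\bC)^p\le\tfrac1{p'}(1-\delta_1/10)^{p'}\ee^{-qs}.
\]
For large $s_0$ this is less than the maximum found in Lemma \ref{lem:price}. Proposition \ref{prop:opt} now gives the theorem.

The restriction $p\ge6/5$ was used only to bound $X$, which drops out if $k=0$. This proves the last assertion of the theorem. \qed

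\section{Voids for a homogeneous law}\label{sec:B}

\subsection{The planar system}

In this subsection $q\in(1,\infty)$ is arbitrary, and $(x,y)$ are the coordinates in $\R^2$.

\begin{theorem}\label{thm:B}
Let $q\in(1,\infty)$, $n\ge2$ and $\delta>0$. There is a norm $\|\cdot\|$ on $\R^{8\times2}$, of class $C^\infty$ away from the origin, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item On the Euclidean unit sphere it differs from $1$ by less than $\delta$ in $C^n$, and the Hessian of $W=\frac1q\|\cdot\|^q$ is positive definite.
\item The system $\dive DW(\nabla u)=0$ has a solution $u\in C^n(\R^2;\R^8)$ such that $u=0$ for $y\le0$ and $\nabla u\ne0$ for $y>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We identify $\R^{8\times2}$ with $\CC^{4\times2}$ and index the rows by $l\in\Z/4\Z$. The dot now denotes the real scalar product.

\emph{Step 1: the frequencies.} For an integer $m\ge1$, the polynomial $z^3+(m-1)z^2-(m+1)z-1$ has a root $\lambda\in(1,1+3/m)$. Let $\mathbb T$ be the group of the sequences $(\theta_j)_{j\in\Z}$ in $\R/2\pi\Z$ that satisfy
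\[
\theta_{j+3}=\theta_j+(m+1)\theta_{j+1}-(m-1)\theta_{j+2}.
\]
The recurrence can be solved in both directions. So $\mathbb T$ is a three-dimensional torus, and any three consecutive entries are global coordinates on it. It contains the sequence $(\lambda^jx)_j$ for every real $x$, and also the constant sequence $\pi$. We denote by $\mathcal N$ the compact manifold obtained from $\R\times\mathbb T$ by identifying $(\tau,(\theta_j))$ with $(\tau+4,(\theta_{j-4}))$.

Let $\chi(t)=\exp(-1/(49/16-t^2))$ for $|t|<7/4$ and $\chi=0$ elsewhere, and put $\chi_j=\chi(\tau-j)$. For every $\tau$, three or four consecutive $\chi_j$ are non-zero. In particular, their indices are distinct modulo $4$.

After normalization, the curve
\begin{equation}\label{eq:curve}
\tau\mapsto\Big(\sum_{j\equiv l}\chi_j^2\Big)_{l\in\Z/4\Z}
\end{equation}
is an embedding of $\R/4\Z$. Indeed, a largest entry identifies, modulo $4$, an integer $j$ with $|\tau-j|\le1/2$. On that interval $\log(\chi_{j+1}/\chi_{j-1})$ has a positive derivative.

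\emph{Step 2: the fields.} For $y>0$ define $\tau$ by $y=\lambda^{-\tau}$. Let $T$ be a large parameter, and put
\[
\gamma=\sqrt{q-1},\qquad\alpha=\frac{2(q-1)}q,\qquad\xi_j=\gamma T\lambda^j,\qquad\beta_j=\lambda^{j-\tau},
\]
\[
\mu=\Big(q\sum_j\beta_j^\alpha\chi_j^2\Big)^{\frac{q-2}2},\qquad G_j=\mu\beta_j^\alpha\chi_j,\qquad f_j=\frac{y^{T+1}}T\chi_j,\qquad g_j=y^{(q-1)T}G_j .
\]
Define the components of $u$ and the rows of a flux $\sigma$ by
\[
u_l=\sum_{j\equiv l}f_j\ee^{i\xi_jx},\qquad\sigma_l=\sum_{j\equiv l}\big(ig_j'/\xi_j,\ g_j\big)\ee^{i\xi_jx},
\]
where the prime is $d/dy$. Then $\dive\sigma=0$. Extended by zero to $y\le0$, these fields satisfy $u\in C^n(\R^2)$ and $\sigma\in C^1(\R^2)$ when $T$ is large.

We have $\nabla u=y^TP_T$ and $\sigma=y^{(q-1)T}Z_T$, where $P_T$ and $Z_T$ are smooth maps on $\mathcal N$, evaluated at $(\tau,(\xi_jx)_j)$. With a dot over a symbol denoting $d/d\tau$, their rows are
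\begin{align*}
(P_T)_l&=\sum_{j\equiv l}\Big(i\gamma\beta_j\chi_j,\ \ \chi_j+\frac{\chi_j}T-\frac{\dot\chi_j}{T\log\lambda}\Big)\ee^{i\theta_j},\\
(Z_T)_l&=\sum_{j\equiv l}\Big(\frac i{\beta_j}\Big[\gamma G_j-\frac{\dot G_j}{\gamma T\log\lambda}\Big],\ \ G_j\Big)\ee^{i\theta_j}.
\end{align*}
For fixed $\lambda$ they converge in $C^\infty(\mathcal N)$, as $T\to\infty$, to maps $P_\infty$ and $Z_\infty$.

We claim that
\begin{equation}\label{eq:HZ}
d(Z_T\cdot P_T)=q\,Z_T\cdot dP_T\qquad\text{on }\mathcal N .
\end{equation}
Along $\mathbb T$ both sides vanish. Indeed, each row contains a single wave, and corresponding entries of $Z_T$ and $P_T$ have the same phase up to sign.

For the $\tau$-direction, put $H=\sum_j\lambda^{\alpha j}f_j^2$. The choice of $\alpha$ gives $g_j=CH^{(q-2)/2}\lambda^{\alpha j}f_j$, with a constant $C$. Hence $(\sum_jf_jg_j)'=q\sum_jg_jf_j'$. Whatever the phases are,
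\[
\sigma\cdot\nabla u=\Big(\sum_jf_jg_j\Big)',\qquad\sigma\cdot\partial_y\nabla u=\Big(\sum_jg_jf_j'\Big)' .
\]
Thus $\partial_y(\sigma\cdot\nabla u)=q\,\sigma\cdot\partial_y\nabla u$. The terms produced by differentiating the factors $y^T$ and $y^{(q-1)T}$ cancel, and \eqref{eq:HZ} follows. It passes to the limit $T=\infty$.

The same identity holds for $(DV(P),P)$ whenever $V$ is $q$-homogeneous, by Euler's formula. It remains to find $W$, close to $W_0=\frac1q|\cdot|^q$, such that $DW(P_T)=Z_T$.

\emph{Step 3: the choice of $\lambda$.} In the row of the $j$-th wave, the two entries of $Z_\infty-DW_0(P_\infty)$ equal those of $P_\infty$ multiplied by
\[
\mu\beta_j^{\alpha-2}-|P_\infty|^{q-2}\qquad\text{and}\qquad\mu\beta_j^\alpha-|P_\infty|^{q-2}.
\]
These factors depend on $\tau$ only. As $\lambda\to1$, they tend to zero in $C^\infty$ on $|\tau-j|\le2$, because $\beta_j\to1$ and $1+\gamma^2=q$. Multiply them by a fixed cut-off function of $\tau-j$, equal to one on $[-7/4,7/4]$ and supported in $(-2,2)$. We obtain eight functions on $\R/4\Z$, which we denote by $2Y_\lambda$.

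Let $\mathsf m:\CC^{4\times2}\to\R^8$ take the squared modulus of each entry, and put $M_\lambda=\mathsf m(P_\infty)$. This is a curve parametrized by $\R/4\Z$. As $\lambda\to1$, it converges in $C^\infty$ to a curve whose normalization is an embedding, by \eqref{eq:curve}. The identity \eqref{eq:HZ} for $Z_\infty-DW_0(P_\infty)$ reads
\[
d(Y_\lambda\cdot M_\lambda)=\tfrac q2\,Y_\lambda\cdot dM_\lambda .
\]
Lemma \ref{lem:ext} with $h=q/2$ gives a potential $V_\lambda$. The function $W_1=V_\lambda\circ\mathsf m$ is even and $q$-homogeneous, and $D(W_0+W_1)(P_\infty)=Z_\infty$. It tends to zero in $C^\infty$ on the sphere as $m\to\infty$. We now fix $m$ so large that $W_1$ is as small as required and $M_\lambda/|M_\lambda|$ is an embedding.

\emph{Step 4: the choice of $T$.} The map $P_\infty/|P_\infty|$ is an embedding of $\mathcal N$. The moduli of its entries determine $\tau$ modulo $4$, and the phases of three consecutive waves then determine the point of $\mathbb T$. The same two observations show that its differential is injective.

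The maps $Y_T=Z_T-D(W_0+W_1)(P_T)$ tend to zero in $C^\infty(\mathcal N)$ as $T\to\infty$, and they satisfy \eqref{eq:H} with $h=q$. Lemma \ref{lem:ext} gives an arbitrarily small $W_2$ with $DW_2(P_T)=Y_T$. Adding $\pi$ to all the phases changes the signs of $P_T$ and $Y_T$. We may therefore replace $W_2$ by its even part.

The function $W=W_0+W_1+W_2$ is even, $q$-homogeneous, and as close to $W_0$ in $C^n$ on the sphere as we wish. It is then positive and has a positive definite Hessian there, so $(qW)^{1/q}$ is a norm satisfying (i). By homogeneity, $DW(\nabla u)=\sigma$, which proves (ii).
\end{proof}

\subsection{Consequences for the stress-based problems}

Let $q=2p'$ again, and let $r=2p/(p+1)$ be its conjugate exponent. For a single load $f$, both methods of \cite{BCL} reduce to the problem
\begin{equation}\label{eq:stress}
\min\Big\{\int_\Omega\opnorm{\btau}^r dx\ \Big|\ \btau\in L^r(\Omega;E_s^2)\text{ equilibrates }f\Big\},
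\end{equation}
and the optimal moduli vanish exactly where its solution does. The norm dual to $\opnorm{\cdot}$ is
\begin{equation}\label{eq:norms}
\big(|\Tr\xi|^q+\kappa^qN(\dev\xi)^q\big)^{1/q}\qquad\text{or}\qquad\max\{|\Tr\xi|,\ \kappa N(\dev\xi)\},
\end{equation}
for vp-IMD and sp-IMD respectively. Here $\kappa>0$ is a constant and $N$ is the Euclidean norm.

\begin{corollary}\label{cor:B}
Let $d=10$, $p\in(1,\infty)$ and $n\ge2$. There is a norm $N$ on the deviators, smooth away from the origin and arbitrarily close to the Euclidean norm in $C^n$ on the unit sphere, with the following property. For either norm in \eqref{eq:norms} and any bounded Lipschitz domain $\Omega$, there is a self-equilibrated surface load for which \eqref{eq:stress} has a unique solution, and this solution vanishes exactly on $\Omega\cap\{x_2\le0\}$.
\end{corollary}

\begin{proof}
Take $u$ and $W$ from Theorem \ref{thm:B}, and put $\bv=\sum_{i=1}^8u_i(x_1,x_2)\be_{i+2}$. Then $\eps(\bv)=\iota\nabla u/\sqrt2$, where $\iota$ is the natural isometry of $\R^{8\times2}$ onto the space $S$ of the off-diagonal blocks. The elements of $S$ are traceless.

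Let $\omega$ be a fixed even $0$-homogeneous cut-off function on the deviators, equal to one near $S$ and to zero near $S^\perp$. Define
\[
\tfrac1qN(\xi)^q=\tfrac1q|\xi|^q+\omega(\xi)\,(W-W_0)(\iota^*\xi).
\]
If $\delta$ in Theorem \ref{thm:B} is small, then $N$ is a norm as close to the Euclidean one as required.

For both norms in \eqref{eq:norms}, the function $\frac1q\opnorm{\cdot}_*^q$ is differentiable at $\eps(\bv)$. Its gradient $\hat\btau$ is a positive constant multiple of $\iota DW(\nabla u)$. This field is divergence-free and vanishes exactly for $x_2\le0$. Let $f$ be its traction on $\partial\Omega$. For every $\btau$ equilibrating $f$, the Fenchel inequality gives
\[
\frac1r\int_\Omega\opnorm{\btau}^rdx\ge f(\bv)-\frac1q\int_\Omega\opnorm{\eps(\bv)}_*^q\,dx,
\]
with equality if and only if $\btau=\hat\btau$ a.e.
\end{proof}

\section{Final remarks and discussion}

\subsection{The mechanism of cutting out}

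The voids found here are of a different nature from those of the original IMD method. There, the material is removed because the strain is too small to pay for it. Here the strain vanishes in the void, exactly as the argument of \cite[Section 8.3]{BCL} demands. What that argument regards as the obstacle is the compatibility along the interface. It is met by a body that passes the load to ever shorter waves, each of which decays faster than the previous one.

The phenomenon is local. In Theorem \ref{thm:A} the cylinder may be replaced by any bounded Lipschitz subdomain that meets the surface $\rho=1$, since Proposition \ref{prop:opt} applies to the restricted fields. Any part of the boundary lying in the void may be clamped, because $\bv$ vanishes there.

\subsection{What remains open}

Neither theorem decides whether the unperturbed vp-IMD and sp-IMD methods can produce a void. In Theorem \ref{thm:A} the small anisotropy is used twice: it lets the material read the angle $\theta$, and it couples the in-plane and the antiplane waves, which an isotropic body keeps apart. Corollary \ref{cor:B} has a single load and an exactly homogeneous law, but its dimension is not physical.

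The statement of \cite{BCL} about generic loads is not contradicted either. The results do show that a proof of the absence of voids for all loads cannot rest on the convexity and the growth of the cost alone. By Theorem \ref{thm:B}, homogeneity, smoothness and ellipticity of the law do not suffice for a power-law system in general.

\end{document}
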